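\documentclass[letterpaper,11pt]{amsart}
\usepackage{fullpage,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\bad}{\operatorname{bad}}

\title{Circuit Lower Bounds for Ising Models on Random Regular Bipartite Graphs under Non-uniform \#ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove conditional lower bounds for the partition function of Ising and hard-core models with uniform external field on random regular bipartite graphs. Fix any degree $\Delta\ge3$, any field $\lambda>0$ and any edge interaction $\beta\ge0$ other than $1$, and assume the non-uniform counting Exponential Time Hypothesis. Then every circuit that computes the partition function on $9/10$ of the graphs with $n+n$ vertices has size at least $\exp(n^{c/\ln\ln n})$. More generally, relative error $n^{-K}$ requires size $n^{\Omega(K/\ln K)}$ for every $K$ between a large constant and $n^{c/\ln\ln n}$. In this range, the exponent $O(K)$ of the known approximation schemes is therefore optimal up to a factor $O(\ln K)$. The reduction hides a formula in a random graph and cancels the influence of the surrounding graph. To tolerate wrong answers among a huge number of queries, we prove a self-correction theorem for real polynomials on the Boolean cube whose error tolerance does not depend on the degree.
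\end{abstract}

\maketitle

\section{Introduction}
The Ising model is a standard testing ground for the complexity of counting. We use its subgraph representation. For a graph $G=(V,E)$, an external field $\lambda>0$ and an edge interaction $\beta\ge0$, the \emph{partition function} and the \emph{Gibbs distribution} are
\[
Z_G=\sum_{S\subseteq V}\lambda^{|S|}\beta^{|E(G[S])|},\qquad \mu_G(S)=\frac{\lambda^{|S|}\beta^{|E(G[S])|}}{Z_G}.
\]
The model is antiferromagnetic for $\beta<1$, trivial for $\beta=1$ and ferromagnetic for $\beta>1$. The case $\beta=0$ is the hard-core model, which counts independent sets when $\lambda=1$.

Exact evaluation is $\#\mathbf P$-hard in the worst case, even at bounded degree \cite{Gre00}. Approximation is hard as well for antiferromagnetic parameters beyond the tree uniqueness threshold \cite{SS12}. Random regular bipartite graphs escape the second obstacle. For large degree, the hard-core model on these graphs has a fully polynomial-time randomized approximation scheme (FPRAS) at every fugacity \cite{JKP20,KOGT26,NP26}. Li and Yang \cite{LY26} give one for the antiferromagnetic Ising model when the degree $\Delta$ is large and both $\lambda$ and $\lambda(1-\beta)\sqrt\Delta$ are below suitable constants.

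These results make two concessions at once: the graph is random, and the answer is approximate. Worst-case hardness does not show that the second is still needed after the first. An FPRAS spends time $n^{O(K)}$ to reach relative error $n^{-K}$, which is exponential in the number of digits. So we ask:
\begin{center}
\emph{How many digits of $Z_G$ can be computed efficiently on a random regular bipartite graph,\\ and how expensive is the exact value?}
\end{center}

We prove lower bounds under the circuit version of the counting Exponential Time Hypothesis \cite{IPZ01,DHMTW14}. It follows from the same statement for deciding satisfiability. By sparsification, it makes no difference whether one counts clauses or variables.

\begin{hypothesis}[Non-uniform \#ETH]\label{hyp}
There is $\eta>0$ such that, for all large $N$, every Boolean circuit that counts the satisfying assignments of $3$-CNF formulas with $N$ clauses has size at least $2^{\eta N}$.
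\end{hypothesis}

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. Fix $\Delta\ge3$, $\lambda>0$ and $\beta\ge0$ with $\beta\ne1$. There are constants $c,K_0>0$ such that the following holds for all large $n$ and all
\[
K_0\le K\le n^{c/\ln\ln n}.
\]
Every Boolean circuit that outputs $Z_G$ within relative error $n^{-K}$ on at least $9/10$ of the labelled $\Delta$-regular bipartite graphs with $n+n$ vertices has size at least $n^{cK/\ln K}$.

In particular, for rational $\lambda$ and $\beta$, computing $Z_G$ exactly on $9/10$ of these graphs requires size at least $\exp(n^{c/\ln\ln n})$.
\end{theorem}

The theorem covers uniqueness, non-uniqueness and the critical points. The circuit may answer arbitrarily on the remaining graphs. By fixing coins, the same bounds, with a smaller $c$, apply to the running time of randomized algorithms that succeed with probability $9/10$ over the graph and the coins. Hence, under the hypothesis and for $K$ in the stated range, the optimal exponent lies between $\Omega(K/\ln K)$ and $O(K)$ wherever an FPRAS exists.

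\subsection{Overview of techniques}
A formula with $N$ clauses is first routed through a network with $k\approx N\ln k/\ln n$ nodes. We then express its number of solutions through partition functions of graphs that individually look random.

\subsubsection*{\bf Hidden wires}
A small subgraph whose cycles all contain long paths can be planted without being noticed. We plant the network with such paths as wires, and place edge switches along them. The partition function is a function of the switch settings, and the solutions of the formula appear among its coefficients of order $\Theta(k)$.

\subsubsection*{\bf Cancelling the environment}
The rest of the graph also correlates the switches. We show that each defect it causes costs a factor $n^{-\Omega(1)}$. Only $O(1+N/\ln n)$ simultaneous defects therefore matter, and a sparse linear combination of queries removes them. This yields the exact number of solutions, with no need for a gap in the formula.

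\subsubsection*{\bf Self-correction}
The reduction makes exponentially many queries in $k$, and a tenth of the answers may be wrong. This is the main difficulty. To the precision we need, the partition function is a real polynomial of degree $O(k)$ in the switches. Two such polynomials can differ on only a $2^{-\Omega(k)}$ fraction of the cube, so unique decoding is impossible. We show that one can nevertheless recover the polynomial on a suitable subcube, with overhead $n^{O(1)}(\ln n)^{O(k)}$.

\subsection{Related works and discussion}
Further algorithms on random regular bipartite graphs appear in \cite{GKSW26,GS26,LLWY26}. In particular, \cite{LLWY26} gives a deterministic approximation scheme for the zero-field antiferromagnetic model at every degree and every rational interaction. To our knowledge, no lower bound for general algorithms computing $Z_G$ on these random graphs has been published.

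Worst-case to average-case reductions for counting usually follow Lipton \cite{Lip91} and interpolate in random \emph{weights}, as for the Sherrington--Kirkpatrick model \cite{GK21}. Here there are no weights to vary. Boix-Adser\`a, Brennan and Bresler \cite{BBB19} treat unweighted inputs, namely cliques in Erd\H os--R\'enyi graphs, but the error that they tolerate shrinks with the degree of the counting polynomial. So does the decoding radius of local correctors on the cube \cite{BSS20,ABPSS25}. Theorem~\ref{thm:correct} avoids this loss by using advice and by choosing where to decode.

Several ingredients are borrowed. The routing follows Marx \cite{Mar10}, the description of phases by matrix norms is from \cite{GSV15}, and the expansion around a phase is a form of the loop series \cite{CC06}. Our noise removal resembles quantum error cancellation \cite{TBG17}. The minimax step is in the spirit of the hard-core lemma \cite{Imp95}, and the regression step adapts \cite{CKMY21}. Lemma~\ref{lem:ptf} is a weak form of the Gotsman--Linial conjecture \cite{GL94}, and we claim neither it nor its proof as new. We reconstructed the argument from our recollection of a 2026 OpenAI preprint on that conjecture, and we give it in full.

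We do not prove $\#\mathbf P$-hardness on average, and our decoder needs non-uniform advice. It also remains open to close the gap between $\exp(n^{c/\ln\ln n})$ and the trivial upper bound $2^{O(n)}$.

\subsection{Organization of this paper}
Section~\ref{sec:pre} collects tools. Section~\ref{sec:ising} describes the Gibbs distribution around a planted subgraph. Section~\ref{sec:correct} proves the self-correction theorem, and Section~\ref{sec:red} gives the reduction. The appendices contain the deferred proofs.

\subsection*{Statement on AI use}
This paper was produced by an AI system and has not been independently refereed.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\log$ for $\log_2$. The parameters $\Delta,\lambda,\beta$ are fixed, and implicit constants depend only on them unless we say otherwise. ``With high probability'' means with probability $1-o(1)$. On a Boolean cube, $\cP_d$ is the space of real polynomials of degree at most $d$, addition of points is modulo $2$, and expectations are uniform. A \emph{$\rho$-noisy copy} $x'$ of $x$ flips each coordinate independently with probability $\rho$.

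\subsection{Useful inequalities}
\begin{lemma}[\L ojasiewicz inequality \cite{BCR98}]\label{lem:loj}
For a continuous semialgebraic function $F$ on a compact semialgebraic set, there are $C,c>0$ such that $\operatorname{dist}(x,\arg\max F)\le C(\max F-F(x))^c$ for all $x$.
\end{lemma}

\begin{lemma}[Azuma's inequality for permutations, see \cite{Wor99}]\label{lem:azuma}
If a function of a uniform permutation of $t$ objects changes by $O(1)$ under a transposition, then it deviates from its mean by at least $s$ with probability at most $2e^{-\Omega(s^2/t)}$.
\end{lemma}

The next lemma is proved in Appendix~\ref{app:ptf}.

\begin{lemma}\label{lem:ptf}
Let $P\in\cP_d$ have no zero on the cube, and let $1/\rho$ be an integer. For a uniform point $x$ and a $\rho$-noisy copy $x'$, we have $\Pr[P(x)P(x')<0]\le6(d^2\rho)^{1/3}$.
\end{lemma}

\subsection{Random regular bipartite graphs}
In the pairing model $\PM(n,\Delta)$, each of $n+n$ vertices has $\Delta$ numbered half-edges, and the left half-edges are matched uniformly to the right ones. The probability that the result is simple tends to a constant $p_\Delta>0$, and a simple result is uniformly distributed \cite{Wor99}.

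\begin{proposition}[\cite{BDH22}]\label{prop:gap}
With high probability, the second adjacency eigenvalue of a uniform simple $\Delta$-regular bipartite graph is at most $2\sqrt{\Delta-1}+o(1)\le0.95\Delta$.
\end{proposition}

A \emph{template} $H$ is a simple bipartite graph in which every vertex has $\Delta$ numbered half-edges. Those not used by edges are \emph{free}. A \emph{placement} maps each vertex of $H$ to a vertex on the same side of $[n]\sqcup[n]$, together with a bijection of their half-edges. To \emph{plant} $H$, choose a uniform injective placement and match all remaining half-edges uniformly. Put $\ell_0=\lceil500\ln n\rceil$. The following lemma is proved in Appendix~\ref{app:plant}.

\begin{lemma}\label{lem:plant}
Let $H$ have at most $n^{1/3}$ vertices. Suppose that it contains disjoint, pairwise non-adjacent paths, each consisting of $3\ell_0$ vertices of degree two, and that every cycle of $H$ contains one of them. Then the planted graph $G_H$ satisfies
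\[
\Pr[G_H\in\mathcal G]\ge\Pr_{\PM(n,\Delta)}[\mathcal G]-o(1),
\]
uniformly in $H$ and in the set $\mathcal G$ of simple graphs.
\end{lemma}

\section{Ising Models on Random Regular Bipartite Graphs}\label{sec:ising}
In this section we show that a random graph acts on a planted subgraph like an infinite tree, up to weak noise.

\subsection{Phases}
On a $\Delta$-regular graph,
\[
Z_G=\sum_{\sigma\in\{0,1\}^V}\prod_{uv\in E}B_{\sigma_u\sigma_v},\qquad
B=\begin{pmatrix}1&\lambda^{1/\Delta}\\ \lambda^{1/\Delta}&\beta\lambda^{2/\Delta}\end{pmatrix},\qquad\det B\ne0.
\]
Let $p=\Delta/(\Delta-1)$. Let $\Lambda$ be the maximum of $\bu^\top B\bv$ over nonnegative vectors with $\|\bu\|_p=\|\bv\|_p=1$. A maximizing pair is a \emph{phase}. Equality in H\"older's inequality gives
\begin{equation}\label{eq:eig}
B\bv=\Lambda\bu^{p-1},\qquad B\bu=\Lambda\bv^{p-1},
\end{equation}
with powers taken entrywise. The first row and column of $B$ are positive, so $\bu$ and $\bv$ are positive.

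The distribution $\pi(i,j)=\bu_iB_{ij}\bv_j/\Lambda$ has marginals $\pi_L=\bu^p$ and $\pi_R=\bv^p$. Let $s_L,s_R$ be the two spins, normalized to mean $0$ and variance $1$. Define $\theta=\E_\pi[s_Ls_R]$, and define $\kappa_L,\kappa_R$ by $s_L^2=1+\kappa_Ls_L$ and $s_R^2=1+\kappa_Rs_R$. Then
\begin{equation}\label{eq:edge}
B_{ij}=\Lambda\,\pi_L(i)^{1/\Delta}\pi_R(j)^{1/\Delta}\bigl(1+\theta s_L(i)s_R(j)\bigr).
\end{equation}
We have $0<|\theta|<1$, because $B$ is invertible and has at least three positive entries.

\begin{lemma}\label{lem:phase}
There are at most two phases, and they share the values of $\theta$ and $\kappa_L\kappa_R$. For $B\otimes B$ the corresponding maximum is $\Lambda^2$, and every maximizer is a tensor product of two phases.
\end{lemma}

\subsection{Concentration phenomena}
For a configuration $\sigma$, let $\sigma_{\partial v}\in\{0,1\}^\Delta$ list the spins seen through the half-edges of $v$. In a given phase, its ideal law at a left vertex is
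\begin{equation}\label{eq:nu}
\nu_L(\zeta)=\sum_i\pi_L(i)\prod_{j=1}^\Delta\pi(\zeta_j\mid i)=\Lambda^{-\Delta}\,\Sigma(\zeta)\prod_j\bv_{\zeta_j},
\qquad\text{where }\Sigma(\zeta)=\sum_i\prod_jB_{i\zeta_j}>0.
\end{equation}
Define $\nu_R$ symmetrically. A superscript will indicate the phase.

\begin{lemma}\label{lem:conc}
There is $c_1>0$ such that, with high probability, $G\sim\PM(n,\Delta)$ has the following property. With probability at least $1-e^{-\sqrt n}$ over independent $\sigma,\sigma'\sim\mu_G$, there are phases $\alpha,\alpha'$ such that, on each side, the empirical law of $(\sigma_{\partial v},\sigma'_{\partial v})$ is within total variation distance $n^{-c_1}$ of $\nu^\alpha\otimes\nu^{\alpha'}$.
\end{lemma}

Lemmas~\ref{lem:phase} and~\ref{lem:conc} are proved in Appendix~\ref{app:conc}.

\subsection{The environment of a planted subgraph}
Consider a family of templates $H_x=F\cup\cM(x)$ on the same $M$ vertices, where $F$ is a fixed spanning forest and $\cM(x)$ is a matching. Suppose that they have the same free half-edges and that their number of edges is divisible by $\Delta$. Plant them with one placement and one completion, and call the resulting graphs $G(x)$.

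For a phase $\alpha$, let $\E_\alpha$ be expectation under the law $\prod_v\pi(\sigma_v)\prod_{uv\in F}(1+\theta s_us_v)$. Here $\pi(\sigma_v)$ and $s_v$ are the marginal and the normalized spin for the side of $v$. Under this law the trees of $F$ are independent Markov chains, and $\E_\alpha[s_v\mid s_u]=\theta s_u$ along each edge.

\begin{proposition}\label{prop:env}
There is $c_0\in(0,1/3)$ such that, if $M\le n^{c_0}$, then with high probability the following hold for all $x$ simultaneously.
\begin{enumerate}
\item $G(x)$ is simple if and only if an event $\mathcal S$ occurs, where $\mathcal S$ does not depend on $x$ and has probability $p_\Delta+o(1)$.
\item There are $Z^*>0$ and functions $\cE_\alpha$, not depending on $x$, such that
\begin{equation}\label{eq:f}
f(x):=\frac{Z_{G(x)}}{Z^*}=\sum_\alpha\E_\alpha\Bigl[\cE_\alpha\prod_{uv\in\cM(x)}(1+\theta s_us_v)\Bigr].
\end{equation}
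Moreover,
\begin{equation}\label{eq:noise}
\cE_\alpha=w_\alpha+\sum_ie_{\alpha,i}I_i,\qquad w_\alpha\ge0,\qquad\sum_\alpha w_\alpha=1,\qquad\sum_{\alpha,i}|e_{\alpha,i}|\,n^{c_0|S_i|}\le1,
\end{equation}
where each $I_i$ is a product of single-spin indicators on a nonempty vertex set $S_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
On each side, split the free half-edges into groups of $\Delta$. Delete the template and replace each group by a \emph{ghost} vertex. The completion becomes a graph $G_0\sim\PM(n_0,\Delta)$ with $n_0=n-|E(H_x)|/\Delta$, and there are at most $M$ ghosts. With probability $1-O(M^2/n)$, their half-edges are matched to distinct ordinary vertices. We work on this event. Then (1) holds with $\mathcal S=\{G_0\text{ is simple}\}$.

Put $\psi(\xi,\zeta)=\prod_jB_{\xi_j\zeta_j}/\Sigma(\zeta)$. For a configuration $\sigma$ on the template and a ghost $z$, let $\sigma_z\in\{0,1\}^\Delta$ list the spins at the free half-edges in its group. Summing out the ghost spins gives
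\[
Z_{G(x)}=Z_{G_0}\sum_\sigma\prod_{uv\in H_x}B_{\sigma_u\sigma_v}\;\E_{\tau\sim\mu_{G_0}}\prod_z\psi(\sigma_z,\tau_{\partial z}).
\]
By \eqref{eq:eig} and \eqref{eq:nu}, the $\nu^\alpha$-mean of $\psi(\xi,\cdot)$ is $\prod_j\pi^\alpha(\xi_j)^{1/\Delta}$. Write $\psi(\xi,\cdot)$ as this mean times $1+g^\alpha_\xi$, so that $g^\alpha_\xi$ is bounded and has mean zero. Assign to $\tau$ the phase $\alpha(\tau)$ whose law $\nu^\alpha_L$ is nearest to the empirical law of $\tau_{\partial v}$ on the left. By \eqref{eq:edge}, identity \eqref{eq:f} holds with $Z^*=Z_{G_0}\Lambda^{|E(H_x)|}$ and
\[
\cE_\alpha(\sigma)=\E_\tau\Bigl[\one_{\alpha(\tau)=\alpha}\prod_z\bigl(1+g^\alpha_{\sigma_z}(\tau_{\partial z})\bigr)\Bigr].
\]

Expand the product. An index $i$ consists of a set $U$ of $t\ge1$ ghosts and patterns $(\xi_z)_{z\in U}$. The function $I_i$ indicates that $\sigma_z=\xi_z$ for all $z\in U$, so $|S_i|\le\Delta t$, and
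\[
e_{\alpha,i}=\E_\tau\Bigl[\one_{\alpha(\tau)=\alpha}\prod_{z\in U}g^\alpha_{\xi_z}(\tau_{\partial z})\Bigr].
\]
By symmetry, at a cost of $o(1)$ in probability, we may fix $G_0$ as in Lemma~\ref{lem:conc} and choose the ghosts independently and uniformly on their sides. Write $e_{\alpha,i}^2$ using two independent samples $\tau,\tau'$. For a typical pair with $\alpha(\tau)=\alpha(\tau')=\alpha$, both phases in Lemma~\ref{lem:conc} equal $\alpha$, since $\nu_L$ determines the phase. Averaging over each ghost then gives a factor $O(n^{-c_1})$. Hence
\[
\E\,e_{\alpha,i}^2\le(Cn^{-c_1})^t+C^te^{-\sqrt{n_0}}\le2(Cn^{-c_1})^t.
\]
The last sum in \eqref{eq:noise} thus has mean at most $\sum_{t\ge1}(C'Mn^{\Delta c_0-c_1/2})^t$. This is $o(1)$ if $(\Delta+1)c_0<c_1/2$, and Markov's inequality finishes the proof.
\end{proof}

\section{A Self-Correction Theorem for Real Polynomials}\label{sec:correct}
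This section does not involve the Ising model, and its constants depend only on an integer $r$. Split the coordinates of $\{0,1\}^{rTJ}$ into blocks of size $r$, with $J$ blocks of each of $T$ \emph{types}. After selecting one block of each type, we write a point as $(y,x)$, where $y\in\{0,1\}^{rT}$ lists the selected coordinates.

\begin{theorem}\label{thm:correct}
For every $r$ there is $C_r$ with the following property. Let $D,R$ be positive integers with
\[
R\ge C_r,\qquad Q:=\sum_{i\le2D}\binom Ri\le2^{R/100},\qquad J\ge(TR)^{C_r}.
\]
Let $P\in\cP_D$ satisfy $|P|\le3$ on the cube. Let $\tilde f$ take $O(R)$-bit values and satisfy $|\tilde f-P|\le2^{-R}$ outside a set $\cB$ of density at most $0.11$. Then one can select a block of each type, and a distribution on pairs $(x^*,\mathcal D)$ in which $\mathcal D$ is an oracle circuit of size $(QRTJ)^{O(1)}$, so that for every $y$,
\[
\Pr\bigl[\,|\mathcal D^{\tilde f}(y)-P(y,x^*)|>2^{-R/10}\,\bigr]\le2^{-R/3}.
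\]
\end{theorem}

The selection and the distribution may depend on $\cB$. Throughout, put $d=R^2$ and $\cB_y=\{x:(y,x)\in\cB\}$. Choose an integer $1/\rho=O(R^4+T)$ such that $\rho rT\le0.002$ and $60(d^2\rho)^{1/3}\le0.006$.

\subsection{Selecting the blocks}
\begin{lemma}\label{lem:select}
There is a selection for which $\E_x\max_y\Pr_{x'}[x'\in\cB_y]\le0.114$, where $x'$ is a $\rho$-noisy copy of $x$.
\end{lemma}

\begin{proof}
For a point $X$ of the whole cube, let $\phi(X)$ be the probability that a $\rho$-noisy copy of $X$ lies in $\cB$. Fix a type and a pattern $a\in\{0,1\}^r$, and let $a_\iota$ be this pattern placed in the $\iota$th block of that type. Then
\[
\phi(X+a_\iota)-\phi(X)=\E_\xi[\one_\cB(X+\xi)(L_\iota(\xi)-1)],
\]
where $\xi$ is the noise and $L_\iota$ is the likelihood ratio of the shifted noise. The $L_\iota$ are independent, with mean $1$ and variance at most $\rho^{-r}$. Summing with signs and applying Cauchy--Schwarz gives, for every $X$,
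\begin{equation}\label{eq:grad}
\E_\iota|\phi(X+a_\iota)-\phi(X)|\le(\rho^rJ)^{-1/2}.
\end{equation}

Select blocks one type at a time. Let $\Phi_t(X)$ be the maximum of $\phi$ over all changes of $X$ in the first $t$ selected blocks. Applying \eqref{eq:grad} at a maximizer shows that, for blocks of the next type,
\[
\E_\iota(\Phi_t(X)-\Phi_t(X+a_\iota))_+\le(\rho^rJ)^{-1/2}.
\]
After averaging over $X$, we may exchange the roles of $X$ and $X+a_\iota$. Summing over $a$, we find a block with $\E\Phi_{t+1}\le\E\Phi_t+2^r(\rho^rJ)^{-1/2}$. For large $C_r$ this gives $\E\Phi_T\le0.112$. Removing the noise from the selected coordinates costs at most $\rho rT$.
\end{proof}

\subsection{A common weight function}
We first extend Lemma~\ref{lem:ptf} to families of polynomials, using signs of Cauchy projections as in \cite{LSH13}.

\begin{lemma}\label{lem:vector}
Let $(P_y)$ be a finite family in $\cP_d$ with no common zero on the cube. Let $\varpi_x$ be the probability distribution with $\varpi_x(y)\propto|P_y(x)|$. For a uniform point $x$ and a $\rho$-noisy copy $x'$,
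\[
\E\,d_{\mathrm{TV}}(\varpi_x,\varpi_{x'})\le60(d^2\rho)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $P_\gamma=\sum_y\gamma_yP_y$, with independent standard Cauchy coefficients. Fix $x,x'$ and a set $Y$ attaining their total variation distance. Split $P_\gamma=P_1+P_2$ according to whether $y\in Y$.

By $1$-stability, $\Pr[|P_1(x)|>|P_2(x)|]=\Psi(\varpi_x(Y))$, where $\Psi$ is the distribution function of $|\gamma_2|/(|\gamma_1|+|\gamma_2|)$. Let $\varphi$ be the density of $|\gamma_1|$. It is decreasing, so on $(0,1)$,
\[
\Psi'(s)=\int_0^\infty t\,\varphi(ts)\varphi(t(1-s))\,dt\ge\int_0^\infty t\,\varphi(t)^2\,dt\ge\frac15.
\]
The inequality $|P_1|>|P_2|$ holds exactly when $P_1+P_2$ and $P_1-P_2$ have the same sign, and these two polynomials have the same law. Therefore
\[
2\Pr[P_\gamma(x)P_\gamma(x')<0]\ge d_{\mathrm{TV}}(\varpi_x,\varpi_{x'})/5.
\]
Average over $x,x'$ and apply Lemma~\ref{lem:ptf}.
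\end{proof}

\begin{lemma}\label{lem:weight}
There are functions $W(x)$ and $h_y(x)$ with values in $[0,1]$ such that $\E W\ge1/4$ and, for every $y$, the function
\[
u_y=W\cdot(0.16-\one_{\cB_y})-h_y
\]
is orthogonal to $\cP_d$.
\end{lemma}

\begin{proof}
The admissible families $(u_y)$ form a compact convex set. If none is orthogonal to $\cP_d$, separation gives polynomials $P_y\in\cP_d$ with $\sum_y\E[P_yu_y]<0$ for every admissible family. After a small perturbation, they have no common zero.

Put $b(x)=\varpi_x(\{y:x\in\cB_y\})$. A noisy copy of a uniform point is uniform, so Lemmas~\ref{lem:select} and~\ref{lem:vector} give
\[
\E\,b(x')\le\E\,d_{\mathrm{TV}}(\varpi_x,\varpi_{x'})+\E_x\sum_y\varpi_x(y)\Pr[x'\in\cB_y]\le0.12.
\]
Hence $W=\one[b\le0.16]$ has mean at least $1/4$. Take $h_y=W\cdot\one[P_y<0]$. For either sign of $P_y$, we have $P_yu_y\ge|P_y|\,W\cdot(0.16-\one_{\cB_y})$. The sum of the right side over $y$ is nonnegative at every point, a contradiction.
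\end{proof}

\subsection{Robust regression}
\begin{lemma}\label{lem:reg}
Let $\mathsf A$ be a rational matrix with independent columns and rows $\mathsf a_i$. Let $o=\mathsf A\mathsf p+\nu+e$ be rational, where $\|\nu\|_2\le\epsilon$ and $e$ is supported on a set $I$ with
\[
\sum_{i\in I}\mathsf a_i\mathsf a_i^\top\preceq0.17\,\mathsf A^\top\mathsf A.
\]
Given $\mathsf A,o,\epsilon$ and a bound on $\|\mathsf A\mathsf p\|_2$, one can compute $\mathsf p'$ with $\|\mathsf A(\mathsf p'-\mathsf p)\|_2\le20\epsilon$ in time polynomial in their bit length.
\end{lemma}

\begin{proof}
Start from $\mathsf p'=0$. Write $g=\mathsf A(\mathsf p-\mathsf p')$ and $v=o-\mathsf A\mathsf p'$. Approximately minimize $\sum_i(1-b_i)v_i^2$ over $b_i\in[0,1]$ subject to $\sum_ib_i\mathsf a_i\mathsf a_i^\top\preceq0.18\,\mathsf A^\top\mathsf A$. The feasible set is convex, contains a cube of side $0.18$, and contains $\one_I$. So the ellipsoid method finds a feasible $b$ of value at most $\|g+\nu\|_2^2+\epsilon^2$.

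Let $\Pi$ be the orthogonal projection onto the column space of $\mathsf A$, and add $\Pi[(1-b)v]$ to $\mathsf A\mathsf p'$. Products of vectors are entrywise. The new error is
\[
\Pi[(1-(1-b)\one_{I^c})g]-\Pi[(1-b)\one_{I^c}\nu]-\Pi[\one_I(1-b)v].
\]
Since $0\le1-(1-b)\one_{I^c}\le b+\one_I$, its norm is at most
\[
0.35\|g\|_2+\epsilon+\sqrt{0.17}\,(\|g\|_2+2\epsilon)\le0.8\|g\|_2+2\epsilon.
\]
Round each iterate, adding at most $\epsilon$ to the error, and repeat. The resulting bound converges geometrically to $15\epsilon$.
\end{proof}

\subsection{Passing to a small cube}
Regression on the whole cube is too expensive, because $\cP_D$ has too large a dimension there. We transfer Lemma~\ref{lem:weight} to a cube of dimension $R$.

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Choose $x^*$ uniformly. Assign each unselected coordinate $i$ an independent uniform bin $\iota(i)\in[R]$. For $z\in\{0,1\}^R$ put $x(z)_i=x^*_i+z_{\iota(i)}$. We regard functions of $x$ as functions of $z$. In particular, $P(y,x(z))$ has degree at most $D$ in $z$.

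\emph{Step 1: the errors carry little weight.} A character with more than $d$ coordinates becomes, up to sign, the character of the bins that it hits an odd number of times. By Fourier inversion, it becomes any given character with probability at most
\[
2^{-R}\sum_{s=0}^R\binom Rs|1-2s/R|^d\le2^{1-R}(1+e^{-2R})^R\le4\cdot2^{-R}.
\]
Let $\bar u_y$ be the part of $u_y(x(z))$ of degree at most $2D$. Averaging over $x^*$ removes the cross terms between distinct characters. Since $|u_y|\le2$ and $u_y\perp\cP_d$, we get
\[
\E\|\bar u_y\|_\infty^2\le Q\,\E\|\bar u_y\|_2^2\le16Q^22^{-R}.
\]
So for each $y$ we have $\|\bar u_y\|_\infty\le2^{-R/4}$, except with probability $16Q^22^{-R/2}$.

For $g\in\cP_D$ on the small cube, define
\[
\|g\|_*^2=\E_z[Wg^2]+\varsigma\,\E_z[g^2],\qquad\varsigma=2^{-R/4}/0.16.
\]
As $\E_z[u_yg^2]=\E_z[\bar u_yg^2]$ and $h_y\ge0$, the bound on $\bar u_y$ implies
\begin{equation}\label{eq:small}
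\E_z[W\one_{\cB_y}g^2]\le0.16\,\|g\|_*^2\qquad\text{for all }g\in\cP_D.
\end{equation}

\emph{Step 2: the norm controls the value at the origin.} Let $(g_j)$ be an orthonormal basis for $\|\cdot\|_*$, and put
\[
\ell(z)=\sum_jg_j(z)^2=\max_{g\ne0}\frac{g(z)^2}{\|g\|_*^2}.
\]
Then $\ell\ge1/(1+\varsigma)\ge1/2$ and $\bar\ell:=\E_z[W\ell]\le Q$. Moving the origin to any other point $x(z)$ preserves the law of the small cube. Hence $\E[W(x^*)\ell(0)]\le Q$. Also, $\Pr[W(x^*)\ge1/8]\ge1/8$. So with probability at least $1/16$, we have $W(x^*)\ge1/8$ and $\ell(0)\le128Q$. Condition on this event, which does not involve $y$.

\emph{Step 3: few points suffice.} Sample $s=10^7Q^4R$ independent points $z_i$ with probability proportional to $W\ell$, and give them weights $w_i=\bar\ell/(s\,\ell(z_i))$. Then $\sum_iw_i\le2Q$. For any function $\phi$, the sum $\sum_iw_i\phi(z_i)$ has mean $\E_z[W\phi]$.

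We have $|sw_ig_j(z_i)g_{j'}(z_i)|\le Q$. By Hoeffding's inequality, except with probability $2^{-R}$, the sums for all $\phi=g_jg_{j'}$ and all $\phi=\one_{\cB_y}g_jg_{j'}$ are within $10^{-3}/Q$ of their means. Put $\|g\|_\circ^2=\sum_iw_ig(z_i)^2+\varsigma\,\E_z[g^2]$. With \eqref{eq:small}, we obtain
\begin{equation}\label{eq:sample}
\sum_{i:\,x(z_i)\in\cB_y}w_ig(z_i)^2\le0.17\,\|g\|_\circ^2,\qquad g(0)^2\le130Q\,\|g\|_\circ^2\qquad(g\in\cP_D).
\end{equation}
There is enough slack to round $\sqrt{w_i}$ and $\sqrt\varsigma$ down to rationals with $O(R)$ bits.

\emph{Step 4: decoding.} The circuit stores the points $x(z_i)$ and their weights. Its unknown is the Fourier coefficient vector of $g(z)=P(y,x(z))$. It observes $\sqrt{w_i}\,\tilde f(y,x(z_i))$ as an estimate of $\sqrt{w_i}\,g(z_i)$. It also uses $0$ as an estimate of $\sqrt\varsigma$ times each Fourier coefficient. Outside the rows with $x(z_i)\in\cB_y$, the squared errors sum to at most $2Q2^{-2R}+9\varsigma\le\epsilon^2$, where $\epsilon=8\cdot2^{-R/8}$.

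By \eqref{eq:sample}, Lemma~\ref{lem:reg} returns $g'$ with $\|g'-g\|_\circ\le20\epsilon$. The circuit outputs $g'(0)$, whose error is at most $20\epsilon\sqrt{130Q}\le2^{-R/10}$. For each $y$, the failure probability is at most $256Q^22^{-R/2}+2^{-R}\le2^{-R/3}$.
\end{proof}

\section{Design of Our Reduction}\label{sec:red}
Let $\delta>0$ be a sufficiently small constant, and let $n$ be large in terms of $\delta$. \emph{No implicit constant depends on $\delta$ or $k$.} Let $m$ be the largest power of two not exceeding $n^\delta$. Let $k\ge2$ be a power of two with $k^{36}\le m$, and put
\[
N=k\Bigl\lfloor\frac{\log m}{36\log k}\Bigr\rfloor,\qquad\text{so that}\qquad\frac{\delta k\log n}{100\log k}\le N\le k\log n.
\]

\subsection{Routing the formula}
Let $\Gamma$ be the de Bruijn digraph on $\{0,1\}^{\log k}$, in which an arc deletes the first bit and appends a new one. Each of its $k$ \emph{nodes} has two incoming and two outgoing \emph{arcs}.

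\begin{lemma}\label{lem:route}
Given a $3$-CNF formula with $N$ clauses, a randomized polynomial-time algorithm finds the following with probability at least $1-k/m$. Each node has a bag of at most $\log m$ variables, each clause is contained in a bag, and the nodes holding any given variable form a connected subgraph of $\Gamma$.
\end{lemma}

\begin{proof}
Assign $N/k$ clauses to each node, and give each variable an independent uniform home node. For each occurrence, add the variable to the bags along the unique walk of length $\log k$ from its home to the clause. For a uniform clause, each position of such a walk is uniform. A bag size is therefore a sum of independent indicators with mean at most $3N(\log k+1)/k\le(\log m)/6$. By the Chernoff bound, it exceeds $\log m$ with probability at most $1/m$.
\end{proof}

Encode the assignments to each bag injectively by \emph{labels} in $[m]$. A pair of labels is \emph{allowed} on an arc if it encodes assignments to the two bags that agree and satisfy the clauses contained in them. Satisfying assignments then correspond bijectively to labellings that are allowed on every arc.

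We also need to count partial labellings. Deleting $t$ nodes leaves at most $3N+4t\log m$ components in total among the connected subgraphs of the variables. Hence
\begin{equation}\label{eq:partial}
\text{the remaining graph has at most }2^{3N}m^{4t}\text{ allowed labellings.}
\end{equation}
(Only labels that encode an assignment are counted.)

\subsection{The template}
Choose $L=\Theta(\log n)$ such that $\omega:=|\theta|^L$ lies in $[n^{-c_0/2},n^{-c_0/3}]$. Choose an odd constant $r$ with $r(2L+1)>3\ell_0$. Since $0<|\theta|<1$, there is $q\in\{1,3\}$ with
\[
\gamma:=\kappa_L\kappa_R\theta^q-2\theta^{2q}\ne0.
\]
Put $J=\lceil n^{5C_r\delta}\rceil$, and let $h$ be minimal with $2^{h-1}\ge4mJ$. The template does not depend on the formula. It has the following parts.

\begin{itemize}
\item \emph{Cores.} For each node $a$, label $v$ and $g\in\mathbb F_2^2$, take a path of length $q$ from a left vertex $o^+_{a,v,g}$ to a right vertex $o^-_{a,v,g}$. Assign the four characters of $\mathbb F_2^2$ bijectively to the four arc ends at $a$.
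\item \emph{Fans.} For each arc $e=(a,a')$, attach a separate fan to every $o^+_{a,v,g}$ and every $o^-_{a',v',g'}$. A fan is an edge followed by a complete binary tree, with its $2^{h-1}$ leaves at distance $h$ from the core.
\item \emph{Cables.} For each of the $T=2km^2$ types $(e,v,v')$, take $J$ cables. A cable has $16$ \emph{wires}, indexed by $(g,g')$. Such a wire is a path of length $r(2L+1)$ between unused leaves of the fans of $e$ at $o^+_{a,v,g}$ and $o^-_{a',v',g'}$. Its \emph{sign} is $\chi(g)\chi'(g')$, where $\chi,\chi'$ are the characters at the ends of $e$.
\item \emph{Switches.} Cut each wire into $r$ paths of length $2L+1$, and mark the middle edge of each. For every marked edge $uw$, add an isolated \emph{spare} edge $u'w'$, where $u,u'$ are left vertices. The switch is \emph{on} if it uses $uw,u'w'$, and \emph{off} if it uses $uw',u'w$ instead.
\end{itemize}

Each cable is controlled by a block of $r$ bits. The $j$th switch of each of its wires is on exactly when the $j$th bit is $1$, except that the rule is reversed for the first switch of a negative wire. Add fewer than $\Delta$ isolated edges so that the number of edges is divisible by $\Delta$.

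For $x\in\{0,1\}^{rTJ}$ we obtain $H_x=F\cup\cM(x)$, where $\cM(x)$ consists of the switch edges in use. It is bipartite, has maximum degree three, and has $M=n^{O(\delta)}$ vertices. Every cycle contains a whole wire with all its switches on. So Lemma~\ref{lem:plant} and Proposition~\ref{prop:env} apply. In the next two subsections, fix a planting for which Proposition~\ref{prop:env} holds.

\subsection{Coefficients of the partition function}
Let $\cC$ denote the spins in the cores, and let $b$ bound all normalized spins. For a matching $\cA$ of switch edges, put $s_\cA=\prod_{uw\in\cA}s_us_w$. If $I$ depends only on the spins in $S$ and $|I|\le1$, then
\begin{equation}\label{eq:leg}
|\E_\alpha[Is_\cA\mid\cC]|\le\omega^{-|S|}(b^2\omega^2)^{|\cA|}.
\end{equation}
Indeed, each endpoint of $\cA$ is either an isolated spare vertex of $F$ or the tip of a pendant path of $L$ vertices. These pieces are disjoint, so at most $|S|$ of them meet $S$. Averaging over any other piece replaces the spin at its endpoint by $0$, or by $\theta^L$ times the spin where the path is attached.

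There are at most $M$ possible switch edges, and $Mb^2\omega^2\le\omega$ for small $\delta$.

\begin{lemma}\label{lem:degree}
We have $|f|\le3$. For every $D\ge1$ there is $P\in\cP_D$ with $|P|\le3$ and $|f-P|\le\omega^D$.
\end{lemma}

\begin{proof}
Expand \eqref{eq:f} over $\cA\subseteq\cM(x)$. The indicator of this inclusion has degree at most $|\cA|$ in $x$. By \eqref{eq:noise} and \eqref{eq:leg}, the terms with $|\cA|=t$ total at most $2\omega^t$ in absolute value. Keep those with $t\le D$.
\end{proof}

Now select any one cable of each type, fix the other bits to any $x^*$, and write
\[
f(y,x^*)=\sum_Ac(A)\prod_{u\in A}y_u.
\]
The $j$th bit of a selected cable on the arc $e$ has \emph{colour} $(e,j)$. A set $A$ is \emph{colourful} if it meets all $2kr$ colours. Its \emph{excess} is then $\ex(A)=|A|-2kr$. Let $A_e$ be the part of $A$ on $e$. A node is \emph{good} if $A_e$ is exactly the block of one cable for each incident arc $e$, and these cables give the node the same label at all four arc ends. Let $\bad(A)$ count the other nodes. Finally, put
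\[
\tau_0=\theta^{2h+r(2L+1)},\qquad\tau=(4\gamma)^k\tau_0^{2k},\qquad\omega_1=\omega^{1/5}.
\]

\begin{lemma}\label{lem:coef}
Every colourful $A$ satisfies $|c(A)|\le2|\tau|\,\omega_1^{\bad(A)+\ex(A)}$. Moreover, there are functions $e_U$, indexed by nonempty node sets $U$, such that
\[
c(A)=\tau\Bigl(1+\sum_Ue_U(A)\Bigr)\quad\text{if }\bad(A)=0,\qquad\sum_U\|e_U\|_\infty\,\omega_1^{-|U|}\le1.
\]
The value $e_U(A)$ depends only on the sets $A_e$ for arcs $e$ meeting $U$.
\end{lemma}

\begin{proof}
Let $\Pi_u(i)$ be the product of the edge factors in \eqref{eq:f} controlled by the bit $u$ when it equals $i$. Then $c(A)=\sum_\alpha\E_\alpha[\cE_\alpha\prod_eD_e]$. Here $D_e$ is the product of $\Pi_u(1)-\Pi_u(0)$ over $u\in A_e$, times the factors of the other bits on $e$ at the point $(0,x^*)$.

The \emph{region} of an arc consists of its fans, wires and spare vertices, excluding the cores. Put the padding edges in any region. Given $\cC$, the regions are independent.

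\emph{One arc.} Expand $D_e$ as a sum of terms $\pm\theta^{|\cA|}s_\cA$. Each $\cA$ occurs at most once and contains an edge for every bit of $A_e$.

Suppose that $|\cA|=r$ and $\E_\alpha[s_\cA\mid\cC]\ne0$. Then $\cA$ has no spare endpoint. Each path of $F$ between consecutive marked edges has both or neither of its ends in $\cA$, since its spins have mean zero. So $\cA$ consists of the marked edges of one wire. Its term has conditional expectation $\tau_0s_{o^+}s_{o^-}$ times the sign of the wire, where $o^+,o^-$ are the core vertices that the wire connects.

For an arc end at $a$ with character $\chi$, define
\[
X_{a,\chi,v}=\sum_g\chi(g)\,s_{o^\pm_{a,v,g}},
\]
using $+$ for outgoing ends and $-$ for incoming ends. Put $K_e=X_{a,\chi,v}X_{a',\chi',v'}$ if $A_e$ is the block of type $(e,v,v')$, and $K_e=0$ otherwise. Let $t_e=|A_e|-r$. Sum \eqref{eq:leg} over the remaining $\cA$, using $|\tau_0|\ge n^{-O(\delta)}\omega^{2r}$. This gives
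\begin{equation}\label{eq:arc}
\E_\alpha[D_e\mid\cC]=\tau_0(K_e+\mathrm{Err}_e),\qquad|\mathrm{Err}_e|\le\omega^{\max(1,t_e)}.
\end{equation}
In the same way, for an indicator $I$ on a nonempty subset $S$ of the region,
\begin{equation}\label{eq:hit}
|\E_\alpha[ID_e\mid\cC]|\le|\tau_0|\,n^{O(\delta)}\omega^{t_e-|S|}.
\end{equation}

\emph{One node.} Distinct cores are independent. By orthogonality of characters, variables $X_{a,\chi,v}$ with different $\chi$ are centred and uncorrelated. The joint moment of the four arc ends thus equals their joint cumulant, which is additive over the cores. For one core, the cumulant is
\[
\E_\alpha[s_{o^+}^2s_{o^-}^2]-1-2\theta^{2q}=\gamma.
\]
The product of the four characters is $1$. Therefore, in every phase,
\begin{equation}\label{eq:node}
\E_\alpha\prod_\chi X_{a,\chi,v_\chi}=4\gamma\cdot\one[\text{the four labels }v_\chi\text{ are equal}].
\end{equation}

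\emph{The whole network.} Choose a term of $\cE_\alpha$ in \eqref{eq:noise}, with coefficient $e'$ and vertex set $S$. We allow $e'=w_\alpha$ and $S=\emptyset$. Expand \eqref{eq:arc} on the arcs whose regions avoid $S$, and let $\cJ$ be the set of arcs on which $\mathrm{Err}_e$ is chosen. Let $U$ consist of the nodes whose cores meet $S$, the ends of arcs whose regions meet $S$, and the ends of arcs in $\cJ$. Then $|U|\le2|S|+2|\cJ|$.

Apply \eqref{eq:node} at each node outside $U$. The term becomes
\[
\tau\,e'\,\phi(A)\cdot\one[\text{all nodes outside }U\text{ are good}],
\]
where $\phi$ depends only on the arcs meeting $U$. By \eqref{eq:arc} and \eqref{eq:hit},
\[
\omega_1^{-|U|}|\phi(A)|\le\bigl(n^{O(\delta)}\omega^{-7/5}\bigr)^{|S|}\bigl(C\omega^{1/10}\bigr)^{|\cJ|}\prod_{e\text{ meeting }U}\omega^{t_e/2}.
\]
If the term is nonzero, then $|U|\ge\bad(A)$ and the last product is $\omega^{\ex(A)/2}$.

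We have $\omega^{-7/5}\le n^{0.7c_0}$ and $k\omega^{1/10}=o(1)$. By \eqref{eq:noise}, the sum of $|e'|$ times the first two factors, over all terms with $U\ne\emptyset$, is therefore $o(1)$. The terms with $U=\emptyset$ sum to $\tau\cdot\one[\bad(A)=0]$. Collecting terms with the same $U$ proves both claims.
\end{proof}

\subsection{Cancelling the environment}
Given a routed formula $\Phi$, let $Y$ be the set of bits of the selected cables whose label pairs are allowed. The number $\#\Phi$ of its solutions equals the number of colourful $A\subseteq Y$ with $\bad(A)=0$.

\begin{proposition}\label{prop:cancel}
There are real coefficients $\mu(A')$, not depending on $\Phi$, such that
\[
\Bigl|\,\#\Phi-\tau^{-1}\sum_{A'}\mu(A')\,f(\one_{Y\setminus A'},x^*)\Bigr|\le\frac18.
\]
Both the number of nonzero coefficients and $\sum_{A'}|\mu(A')|$ are at most $n\,2^{O(k+\delta N)}$.
\end{proposition}

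\begin{proof}
Put $j=\lceil(6N+6)/\log(1/\omega_1)\rceil=O(1+N/\log n)$. We build a polynomial in the indicators $z_u=\one[u\in A]$. Its \emph{norm} is the sum of the absolute values of its coefficients. Call $A$ a \emph{transversal} if it has exactly one bit of each colour. A function of the choices in $t$ colours, bounded by $1$, agrees on transversals with a polynomial of degree $t$ and norm at most $M^t$.

Let $V_1=\sum_uz_u-2kr$, which equals $\ex(A)$. Let $V_2$ be a polynomial of degree at most $4r$ and norm $n^{O(\delta)}$ that equals $\bad(A)$ on transversals. Let $E_t$ be a polynomial of degree at most $4rt$ and norm at most $M^{4rt}$ that equals $\sum_{|U|=t}e_U$ on transversals. There $|E_t|\le\omega_1^t$.

Define $\Theta_0=1$ and $\Theta_t=-\sum_{i=1}^tE_i\Theta_{t-i}$. On transversals, $|\Theta_t|\le(2\omega_1)^t$ and $\sum_{t\ge0}\Theta_t=(1+\sum_Ue_U)^{-1}$. Set
\[
\Psi=\Bigl(\sum_{t=0}^j\Theta_t\Bigr)\prod_{i=1}^j\Bigl(1-\frac{V_1}i\Bigr)\Bigl(1-\frac{V_2}i\Bigr).
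\]
It has degree $O(j)$ and norm $n^{O(\delta j)}$. For a colourful $A$, put $s=\bad(A)+\ex(A)$. Lemma~\ref{lem:coef} gives three cases:
\begin{itemize}
\item if $s=0$, then $|c(A)\Psi(A)/\tau-1|\le4(2\omega_1)^{j+1}$;
\item if $1\le s\le j$, then $\Psi(A)=0$;
\item if $s>j$, then $|c(A)\Psi(A)/\tau|\le n^{O(\delta s)}\omega_1^s$.
\end{itemize}

At most $2^{3N}n^{O(\delta s)}$ colourful sets $A\subseteq Y$ have a given value of $s$. To see this, choose the bad nodes, and use \eqref{eq:partial} for the labels of the good ones. Then choose the at most $4rs+s$ bits on arcs meeting a bad node. Consequently,
\[
\Bigl|\,\#\Phi-\tau^{-1}\sum_{\text{colourful }A\subseteq Y}c(A)\Psi(A)\Bigr|\le2^{3N}\omega_1^{j/2}\le\frac18.
\]

The indicator of being colourful is the product, over the colours, of $1-\prod_u(1-z_u)$, where $u$ runs through the colour. Multiply it by $\Psi$ and write the result as $\sum_{A'}\mu(A')\prod_{u\in A'}(1-z_u)$. The number of terms and $\sum|\mu(A')|$ are at most $2^{2kr}n^{O(\delta j)}$. Finally,
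\[
\sum_{A\subseteq Y}c(A)\prod_{u\in A'}(1-z_u)=f(\one_{Y\setminus A'},x^*).\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $|\tau|\ge n^{-O(k)}$ and $N\le k\log n$. So there is a constant $C_1$ such that, in Proposition~\ref{prop:cancel}, both the number of terms and $32\sum|\mu(A')/\tau|$ are at most $n^{C_1k}$. Put $R=\lceil10C_1k\log n\rceil$, and let $D=\Theta(k)$ be minimal with $\omega^D\le2^{-R-2}$. Then
\[
Q\le(eR/2D)^{2D}=(\log n)^{O(k)}\le2^{R/100},\qquad TR\le n^{5\delta}.
\]
Choose a constant $C_2$ with $3n^{-C_2k}\le2^{-R-2}$. Given $K$, let $k$ be the largest power of two with $C_2k\le K$. In the range of the theorem, $k\ge2$ and $k^{36}\le m$.

Suppose that a circuit of size $\mathsf S$ has relative error at most $n^{-K}$ on $9/10$ of the graphs. By Lemma~\ref{lem:plant}, for every $x$, the graph $G(x)$ is simple and is answered correctly with probability at least $0.9p_\Delta-o(1)$. By Proposition~\ref{prop:env}, up to probability $o(1)$, these successes lie in one event of probability $p_\Delta+o(1)$. Hence some planting satisfies that proposition and gives correct answers for at least $0.89$ of all $x$. Fix it.

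Let $\tilde f(x)$ be the answer on $G(x)$ divided by $Z^*$, truncated to $[-4,4]$ and computed within $2^{-R-2}$. With $P$ from Lemma~\ref{lem:degree}, we have $|\tilde f-P|\le2^{-R}$ whenever the answer is correct. Apply Theorem~\ref{thm:correct}, and draw $(x^*,\mathcal D)$. Store $\mathcal D$ and the coefficients $\mu(A')/\tau$ for this $x^*$, each to $O(R)$ bits.

On input $\Phi$, route the formula and evaluate the sum in Proposition~\ref{prop:cancel} using $\mathcal D$. For each fixed $\Phi$, the routing succeeds and all queries are decoded correctly with probability at least
\[
1-k/m-2^{R/10-R/3}\ge2/3.
\]
Each value of $f$ then has error at most $2\cdot2^{-R/10}$, so rounding the sum gives $\#\Phi$. There are $2^{O(N\log N)}$ formulas. A majority vote over $O(N\log N)$ independent copies is therefore correct on all of them, for some fixed choice of the randomness. The resulting circuit has size at most
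\[
(n\mathsf S)^{O(1)}\cdot2^{O(\delta N)}\cdot(\log n)^{O(k)}.
\]

Now fix the constants, recalling that $N\ge\delta k\log n/(100\log k)$. First choose $\delta$ so that $2^{O(\delta N)}\le2^{\eta N/4}$. Then choose $K_0$ so that $n^{O(1)}\le2^{\eta N/4}$. Finally, choose $c$ so that $k\le n^{c/\ln\ln n}$ implies $(\log n)^{O(k)}\le2^{\eta N/4}$. Hypothesis~\ref{hyp} gives $\mathsf S^{O(1)}\ge2^{\eta N/4}$. After decreasing $c$, this yields $\mathsf S\ge n^{cK/\ln K}$. Taking $K=n^{c/\ln\ln n}$ proves the statement about exact computation.
\end{proof}

\appendix
\section{Proof of the Sensitivity Bound}\label{app:ptf}
\begin{proof}[Proof of Lemma~\ref{lem:ptf}]
Put $t=1/\rho$. Following \cite{Per04}, assign the coordinates to $t$ random bins and let one new variable flip each bin, starting from a uniform point. A random edge of the new cube is a $\rho$-noisy pair, and the degree does not increase. So it suffices to show that a nonvanishing $P\in\cP_d$ on $\{\pm1\}^t$ changes sign on at most a $6(d^2/t)^{1/3}$ fraction of the edges.

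Let $V_s=|P|^{1/2}\cP_s$. Let $\mathsf M$ be the symmetric operator that equals $s-t/2$ on $V_s\ominus V_{s-1}$, a space of dimension $\binom ts$. Give the ordered pair $(x,x')$ the \emph{mass} $2^{-t}\mathsf M(x,x')^2$. The total mass is $t/4$.

Multiplication $X_i$ by $x_i$ is symmetric and maps $V_s$ into $V_{s+1}$. It is therefore block tridiagonal, and
\[
[\mathsf M,X_i]=\frac{UX_iU^*-U^*X_iU}{2\mathrm i},\qquad\text{where }U=\mathrm i^{\,\mathsf M+t/2}\text{ is unitary.}
\]
So this commutator has operator norm at most $1$. Its entries are $\mathsf M(x,x')(x'_i-x_i)$. Hence $|\mathsf M(x,x')|\le1/2$ on edges. Summing the squared entries over $i$ shows that the mass weighted by Hamming distance is at most $t/4$. Thus the mass at distance at least two is at most the mass on the diagonal.

Let $S$ be multiplication by $\operatorname{sgn}P(x)\prod_ix_i$. For $u\in\cP_s$ and $v\in\cP_{s'}$,
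\[
\langle S|P|^{1/2}u,|P|^{1/2}v\rangle=\sum_xP(x)u(x)v(x)\prod_ix_i=0\qquad\text{if }s+s'<t-d.
\]
Since $S$ is orthogonal, the squared Frobenius norms of its blocks, divided by $2^t$, form a distribution on pairs $(s,s')$ with both marginals $\mathrm{Bin}(t,1/2)$. The variable $Y=s+s'-t$ has mean zero and is at least $-d$. So $\E|Y|\le2d$. Also $\E Y^4\le3t^2$, and H\"older's inequality gives $\E Y^2\le3(dt)^{2/3}$.

Now $\E Y^2=2^{-t}\|\mathsf MS+S\mathsf M\|_F^2$, which is four times the mass on pairs with $S(x)=S(x')$. These pairs include the diagonal and the edges on which $P$ changes sign. The other edges therefore have mass at least $t/4-\E Y^2/2$. Each ordered edge has mass at most $2^{-t}/4$, so they form a fraction at least $1-2\E Y^2/t$ of all edges.
\end{proof}

\section{Proof of the Planting Lemma}\label{app:plant}
\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Call a simple graph an \emph{expander} if it satisfies the bound $0.95\Delta$ of Proposition~\ref{prop:gap}. On functions of edges, let $\Pi_L,\Pi_R$ average over the edges with the same left or right endpoint. A non-backtracking step through a left vertex has operator
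\[
a\Pi_L+(1-a)(2\Pi_L-\mathrm{Id}),\qquad a=\frac{\Delta-2}{\Delta-1}\ge\frac12,
\]
and similarly on the right. On an expander, $\|\Pi_R\Pi_L\|\le0.95$ on mean-zero functions, so two steps contract them by a factor $79/80$. Each $\ell_0$-step transition probability is thus $(1+O(n^{-2}))/(\Delta n)$.

Call a placement \emph{compatible} with a pairing if it maps paired half-edges to paired half-edges. Let $Y$ count the compatible placements of $H$, and let $X$ count the injective ones. The planted law has density $X/\E X$ with respect to $\PM(n,\Delta)$. Moreover, $\E X=(1+o(1))\mu$, where
\[
\mu=(n\Delta!)^{|V(H)|}(\Delta n)^{-|E(H)|}.
\]

For $i=1,2,3$, delete the $i$th third of each given path to obtain a forest $F_i$. Define $X_i$ and $\mu_i$ for $F_i$ in the same way. In every pairing, $F_i$ has exactly $\mu_i$ compatible placements. So $1-X_i/\mu_i$ is nonnegative and has mean $o(1)$.

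A compatible placement of $F_i$ extends across one deleted piece in $((\Delta-1)!)^{\ell_0}$ ways times an $\ell_0$-step transition probability. On an expander it therefore has $(1+o(1))\mu/\mu_i$ extensions to $H$. In particular, $Y=(1+o(1))\mu$. Any two vertices of $H$ both lie in some $F_i$, so on an expander,
\[
Y-X\le(1+o(1))\,\mu\sum_{i=1}^3(1-X_i/\mu_i).
\]
By Markov's inequality and Proposition~\ref{prop:gap}, the density is at least $1-o(1)$ on all simple pairings outside a set of probability $o(1)$.
\end{proof}

\section{Proofs for Phases and Concentration}\label{app:conc}
\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Define
\[
\varphi(t)=\Bigl(\frac{B_{01}+B_{11}t}{B_{00}+B_{01}t}\Bigr)^{\Delta-1},\qquad g=\varphi\circ\varphi.
\]
By \eqref{eq:eig}, $\varphi$ exchanges the ratios $\bu_1/\bu_0$ and $\bv_1/\bv_0$. It is a M\"obius map followed by a power $\Delta-1\ge2$. Hence $\varphi$ and $g$ have negative Schwarzian derivative, which means that $(g')^{-1/2}$ is strictly convex. So $g'=1$ at most twice, and $g$ has at most three fixed points in $(0,\infty)$.

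These fixed points are the critical points of $t\mapsto\|B(1,t)^\top\|_\Delta/\|(1,t)\|_p$, whose maxima are the phases. Another critical point lies between any two maxima, so there are at most two phases.

If $\beta<1$, then $\varphi$ is decreasing. The map $(\bu,\bv)\mapsto(\bv,\bu)$ therefore fixes at most one phase. If there are two phases, it exchanges them, and it preserves $\theta$ and $\kappa_L\kappa_R$.

If $\beta>1$, then $\varphi$ is increasing, so $\bu=\bv$. When $B_{00}=B_{11}$, the previous argument applies to the exchange of the two spins. Otherwise suppose $B_{11}>B_{00}$, the other case being symmetric. Exchanging the two entries shows that a maximizer has $\bu_1\ge\bu_0$. The function $s\mapsto\ln\varphi(e^s)$ is positive at $0$. Its derivative is
\[
\frac{(\Delta-1)\det B}{B_{01}(B_{00}e^{-s}+B_{11}e^s)+B_{01}^2+B_{00}B_{11}},
\]
which decreases for $s\ge0$. So it has at most one fixed point there, and the phase is unique.

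For the tensor statement, let $Y\ge0$ be a $2\times2$ matrix with entrywise norm $\|Y\|_p=1$, and put $V=BY$. Then
\[
\|BYB\|_\Delta\le\Lambda\Bigl(\sum_i\|V_{i\cdot}\|_p^\Delta\Bigr)^{1/\Delta}\le\Lambda\Bigl(\sum_j\|V_{\cdot j}\|_\Delta^p\Bigr)^{1/p}\le\Lambda^2.
\]
The middle step is the triangle inequality in $\ell_{\Delta-1}$ for the vectors $V_{\cdot j}^p$. Equality forces the columns of $V$ to be proportional. As $B$ is invertible, $Y$ then has rank one, and both factors must be maximizers. The other member of the maximizing pair is determined by H\"older's inequality. Products of phases attain $\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By Stirling's formula, the expected total weight of the configurations with a feasible empirical edge law $\pi$ is $e^{\Delta n\Phi(\pi)+O(\ln n)}$, where
\[
\Phi(\pi)=\sum_{i,j}\pi(i,j)\ln\frac{\bu_iB_{ij}\bv_j}{\pi(i,j)}=\ln(\bu^\top B\bv)-D_{\mathrm{KL}}(\pi\,\|\,\pi').
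\]
Here $\bu=\pi_L^{1/p}$, $\bv=\pi_R^{1/p}$ and $\pi'(i,j)\propto\bu_iB_{ij}\bv_j$. The same formula holds for pairs of configurations, with $B\otimes B$ in place of $B$.

Rounding a phase within its support gives $\E Z_G\ge n^{-O(1)}\Lambda^{\Delta n}$. Lemma~\ref{lem:phase} gives $\E Z_G^2\le n^{O(1)}\Lambda^{2\Delta n}$. By the Paley--Zygmund inequality, $Z_G\ge\E Z_G/2$ with probability at least $n^{-O(1)}$. Deleting an edge changes $Z_G$ by a bounded factor, which is at most $1+\lambda$ when $\beta=0$. So Lemma~\ref{lem:azuma} applies to $\ln Z_G$, and with high probability,
\begin{equation}\label{eq:lower}
Z_G\ge\Lambda^{\Delta n}e^{-n^{0.6}}.
\end{equation}

Pairs whose edge law has $\Phi<2\ln\Lambda-n^{-1/3}$ have expected weight at most $\Lambda^{2\Delta n}e^{-\Omega(n^{2/3})}$. For all other pairs, Lemmas~\ref{lem:loj} and~\ref{lem:phase} and Pinsker's inequality place the edge law within $n^{-\Omega(1)}$ of some $\pi^\alpha\otimes\pi^{\alpha'}$.

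Fix such a pair and condition on its edge law, which determines its weight. On one side, the spin pairs seen by the half-edges at vertices with a given spin pair form a uniform arrangement of a fixed multiset. The empirical law of $(\sigma_{\partial v},\sigma'_{\partial v})$ therefore has mean within $n^{-\Omega(1)}$ of $\nu^\alpha\otimes\nu^{\alpha'}$. By Lemma~\ref{lem:azuma}, it deviates from its mean by $n^{-1/6}$ with probability $e^{-\Omega(n^{2/3})}$.

For small $c_1$, the pairs that violate the conclusion thus have expected weight at most $\Lambda^{2\Delta n}e^{-\Omega(n^{2/3})}$. Markov's inequality and \eqref{eq:lower} complete the proof.
\end{proof}

\end{document}
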